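# Solving Tabulated Submodular Soft Constraints of Any Arity in Strongly Polynomial Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Cooper, Jeavons and Krokhin showed that binary submodular soft constraints over a finite totally ordered domain can be solved in cubic time, whatever the size of the costs. The published almost-linear algorithms need integer costs of limited size. We consider submodular constraints of arbitrary arity over such a domain, with non-negative real or infinite costs. If the constraints are given by tables with $N$ entries in all, we show that an optimal assignment can be found deterministically with $O(N^{1+\varepsilon})$ arithmetic operations and comparisons, for every fixed $\varepsilon>0$. The algorithm is strongly polynomial, and it covers constraints that cannot be expressed by graph cuts. For $m$ finite-valued constraints of bounded arity over $d$ values, given by evaluation oracles, the bound is $O((md^3)^{1+\varepsilon})$.

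## 1. Introduction

A soft constraint attaches a cost to each combination of values of some variables, and a solution to a set of soft constraints is an assignment of least total cost. In applications a constraint may involve more than two variables, and the costs may differ enormously in size.

**Example 1.1** Each of $n$ events must be given a time slot in $\{1,\dots,d\}$, and each event has its own cost for each slot. There are also groups of events $G_1,G_2,\dots$ whose members should be close together. Group $G_j$ costs

$$\omega_j\Big(\max_{v\in G_j}z_v-\min_{v\in G_j}z_v\Big)^2,$$

where $z_v$ is the slot of event $v$ and $\omega_j\ge0$. To give each group strict priority over the earlier groups we can take $\omega_j=d^{2j}$. The logarithm of the largest cost is then at least the number of groups. □

Problems of this general kind are NP-hard, but *submodular* constraints are an exception. Cohen, Cooper, Jeavons and Krokhin (2004, Theorem 4.7) reduced unary and binary submodular constraints on $n$ variables with $d$ values to a minimum cut problem, and obtained the bound $O(n^3d^3)$. A related construction is due to Ishikawa (2003). The submodular functions of all arities also form a tractable class, and this class is maximal (Cohen et al., 2006).

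Later bounds are of two kinds. Those of the first kind are *strongly polynomial*, so they do not depend on the costs. For $m$ binary constraints, the flow algorithms of King, Rao and Tarjan (1994) and Orlin (2013) give $O(nmd^3)$, which is still $O(n^3d^3)$ for dense instances. Dadush, Orlin, Sidford and Végh (2026) improve on these algorithms for structured networks. For higher arities one can use general submodular function minimization (Schrijver, 2000; Iwata, Fleischer & Fujishige, 2001; Ene & Nguyen, 2026), which takes far more than linear time.

Bounds of the second kind assume integer costs of size at most $U$. Binary constraints can then be solved in time $(md^2)^{1+o(1)}\log U$ (Chen et al., 2022; van den Brand et al., 2023). A recent randomized flow algorithm needs only polylogarithmic overhead (arXiv:2612.21496). For higher arities there is the scaling algorithm of Kolmogorov (2012). Closest to our work, Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu (2021) minimize a sum of Boolean submodular terms of bounded arity, with polynomially bounded integer values, in about the time of one maximum flow.

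In this paper we obtain an almost-linear bound with no restriction on either the costs or the arities. For tables with $N$ entries in all, our algorithm takes $O(N^{1+\varepsilon})$ operations for every fixed $\varepsilon>0$ (Theorem 4.6). On dense binary instances this replaces $O(n^3d^3)$ by $O((nd)^{2+\varepsilon})$. The general result cannot be obtained by putting a faster cut algorithm into the original reduction, because some submodular functions of arity four cannot be expressed by binary ones (Živný, Cohen & Jeavons, 2009).

We use several ideas from earlier work.

- Contracting arcs that carry large flow, and charging the work to the few scales at which a number matters, go back to Tardos (1985) and Orlin (1993, 2013). Collecting implications that hold for all minimizers is due to Iwata et al. (2001).
- Improving a barrier function along cycles is due to Chen et al. (2022). Van den Brand, Liu and Sidford (2023) made the method incremental. Chen et al. (2024) combined it with contraction, and we rely on their data structure.
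- Approximating a non-negative submodular function by a directed cut function is due to Devanur et al. (2013). Axiotis et al. (2021) apply this repeatedly to residual functions. Moving unary costs between submodular constraints is also the basis of the method of Cooper (2008).

The main work is to keep a single barrier function alive across all the scales of the costs. Each scale is then charged only for the constraints that matter at that scale, and for the amount by which the barrier function falls.

## 2. Definitions

We write $[d]=\{1,\dots,d\}$, where $d\ge2$. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum.

**Definition 2.1** *A function $\phi:[d]^k\to\mathbb R\cup\{\infty\}$ is* submodular *if $\phi(z\wedge z')+\phi(z\vee z')\le\phi(z)+\phi(z')$ for all $z,z'$. It is* separable *if it is a sum of finite unary functions.*

**Definition 2.2** *A* submodular instance *has $n$ variables with domain $[d]$, and $m$ constraints. Constraint $c$ applies a submodular function $\phi_c:[d]^{k_c}\to[0,\infty]$ to a list of $k_c\ge1$ variables. Every variable occurs in some constraint. A* solution *is an assignment that minimizes the sum of the constraints. The* table size *is $N=\sum_c d^{k_c}$.*

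"Time" counts arithmetic operations, comparisons, operations on words of logarithmic length, and oracle calls where there are oracles. An algorithm is *strongly polynomial* if its time is polynomial and independent of the costs, and if on rational input all its numbers have polynomial length.

**Lemma 2.3** *A submodular instance given by tables reduces in time $O(N\log N)$ to one with the same scopes and finite costs.*

**Proof:** If some $\phi_c$ is identically infinite, every assignment is a solution. Otherwise let $K$ exceed the sum of the largest finite entries of the tables, and put

$$\tilde\phi_c(z)=\min_{u}\big(\phi_c(u)+K\|z-u\|_1\big).$$

The bracket is submodular in $(z,u)$, so $\tilde\phi_c$ is submodular. It can be computed by two sweeps along each coordinate. It equals $\phi_c$ where $\phi_c$ is finite, and it is at least $K$ elsewhere. Hence if the new optimum is below $K$, the two instances have the same solutions. If not, every assignment has infinite original cost and is a solution. □

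It is convenient to work with the Boolean variables "$z_v\ge a$".

**Definition 2.4** *A* threshold problem *has a set $V$ of Boolean variables, a set $I$ of inequalities $x_u\le x_v$, and a set of* terms. *Term $c$ has a submodular function $\phi_c:[d_c]^{k_c}\to\mathbb R$. For each $i\le k_c$ it has variables $\xi_{i,2}\ge\dots\ge\xi_{i,d_c}$, with these inequalities in $I$. We put $\xi_{i,1}=1$ and $\xi_{i,d_c+1}=0$. The term is evaluated at the tuple $z$ for which $\xi_{i,a}=1$ exactly when $z_i\ge a$. The task is to minimize the sum $f$ of the terms subject to $I$.*

Every finite-valued instance is a threshold problem with $n(d-1)$ variables. A separable function of $z$ is the same thing as an affine function of the $\xi_{i,a}$.

## 3. Implication Networks

We first treat linear costs subject to implications. The result we need is Proposition 3.4, which adds a sparse linear cost to a network without looking at the whole network.

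**Definition 3.1** *An* implication network *has real variables, each with range $[0,1]$ or $[0,2]$, and a multiset of* arcs. *An arc $e$ is an inequality $\xi\le\xi'$ in which each side is a variable or one of the constants $0,1,2$. Its* slack *is $s_e(x)=\xi'-\xi$. The two range inequalities of every variable are arcs. The polytope defined by the arcs is denoted $P$.*

We draw an arc from $\xi$ to $\xi'$, representing all constants by one root vertex $o$ with $x_o=0$, and we discard loops. For $e=(u,v)$ we then have $s_e(x)=\alpha_e-x_u+x_v$, where $\alpha_e$ is an integer and $|\alpha_e|\le2$. The extreme points of $P$ are integral, and all slacks on $P$ are at most 2.

For a vector $y$ on the arcs, $\partial y$ is its net outflow at each vertex. A *demand* is a vector on the vertices with sum zero. A *flow* is a positive vector $y$ on the arcs, and we put

$$S_y(x)=\sum_e y_es_e(x)=\langle\alpha,y\rangle-\langle\partial y,x\rangle,\qquad \Phi_x(y)=S_y(x)-\sum_e\ln y_e .$$

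We write $\Phi=\Phi_0$ and $\|a\|_y=\sum_e|a_e|/y_e$. For a demand $b$ we put $\tau_y(b)=\min\{\|a\|_y:\partial a=b\}$.

Fix $\varepsilon\in(0,1)$. Throughout this section the network has at most $M\log^{O(1)}M$ vertices and arcs, and $M$ is sufficiently large. Implied constants may depend on $\varepsilon$. A number is *moderate* if its absolute value is $M^{O(1)}$. It is *short* if it is also a multiple of $2^{-O(\log M)}$.

We use three published results. They concern graphs of this size whose edges have short positive *lengths* and short *gradients*. A walk may use an edge backwards, which negates the gradient. The length and gradient of a walk are summed with multiplicity. All three algorithms are deterministic. The two data structures take time $M^{1+o(1)}$ to initialize and amortized time $\gamma_0$ per update, for some $\gamma_0=M^{o(1)}$.

- **(A)** (Chen et al., 2024, Section 3.) Fix $\vartheta>0$. Under edge insertions and deletions one can explicitly maintain a forest that maps homomorphically into the graph, with at most $\gamma_0$ copies of each edge. Whenever some cycle has gradient at most $-\vartheta$ times its length, the structure returns a closed walk with gradient at most $-\vartheta/\gamma_0$ times its length. The walk is given as at most $\gamma_0$ forest paths and single edges.
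- **(B)** (Kyng, Meierhans & Probst Gutenberg, 2024, Theorem 1.1.) Under insertions and deletions of edges and of terminals, one can maintain a graph of size at most $\gamma_0(p+1)$, where $p$ is the number of terminals. In this graph each distance between terminals is between 1 and $\gamma_0$ times the true distance.
- **(C)** (van den Brand et al., 2023.) An integral minimum-cost flow in a graph with $p$ edges and moderate integer data can be found in time $p^{1+o(1)}\log^{O(1)}M$.

We keep a *reference value* $\bar y_e$ for each arc, and give the arc length $1/\bar y_e$ and gradient $\alpha_e-1/\bar y_e$. Let $\theta$ and $\eta$ be small tolerances, to be fixed shortly. To *refresh* $e$ is to choose $\bar y_e$ within a factor $1\pm\eta$ of $y_e$, with $1/\bar y_e$ short. The *traffic* of $e$ is the total absolute amount pushed through it since its last refresh. The *volume* of a push along a walk is the amount pushed times the length of the walk.

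**Lemma 3.2** *There is a power of two $\gamma=M^{o(1)}$, with $\gamma\ge\log^2M$, such that the following operations can be supported on short data.*

1. *Read or set $y_e$, or insert, delete or refresh an arc, in amortized time $\gamma$.*
2. *In amortized time $\gamma$, either find a closed walk with gradient at most $-\theta/\gamma$ times its length and push a chosen amount along it, or certify that no cycle has gradient at most $-\theta/2$ times its length.*
3. *Given a non-zero demand $b$ with at most $p$ non-zero entries, compute a number $\Lambda\le\gamma\tau_y(b)$. Then, for a chosen $\sigma>0$, add $\sigma b$ to $\partial y$ by a sequence of pushes of total volume at most $\sigma\Lambda$. This takes amortized time $\gamma p$, and assumes that $\bar y$ is initially within a factor 2 of $y$.*

*An arc is* reported *no later than the push that brings its traffic to $\eta\bar y_e$. The report includes the value of $y_e$ just before the push that caused it. The number of reports is at most $\gamma/\eta$ times the total volume.*

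**Proof:** We run (B) and two copies of (A). The first copy has $\vartheta=\theta/2$ and provides operation 2.

The second copy has $\vartheta=1$ and zero gradients, and finds short walks. Let $l_0$ be a short positive lower bound on all lengths. To connect $u$ to $v$, insert an edge from $v$ to $u$ of length $l_0$ and gradient $-2^il_0$, for $i=0,1,\dots$, until a closed walk is returned. This happens with $2^il_0\le4\,\mathrm{dist}(u,v)$. If the net number of uses of the new edge is $j$, then $j\ge1$ and the walk has length at most $\gamma_0j2^il_0$. Cutting it at all uses of that edge leaves at least $j$ pieces from $u$ to $v$. The shortest has length at most $4\gamma_0\,\mathrm{dist}(u,v)$. We push along it and then delete the new edge.

For operation 3, make the support of $b$ the terminal set of (B). Use (C) to route $b$ at minimum cost in the small graph, with lengths rounded up to multiples of $l_0$. Dynamic trees (Sleator & Tarjan, 1983) decompose the result into $O(\gamma_0p)$ amounts to be sent between pairs of terminals. We send $\sigma$ times each amount along a walk found as above, and take $\Lambda$ to be $4\gamma_0$ times the minimum cost.

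Each arc has one account for each of its copies in the two forests. It has one further account, which records explicit changes and absorbs deleted copies. An account holds a signed amount and an absolute amount, and dynamic trees update these along a forest path in logarithmic time. We report an arc, once between refreshes, when the absolute amount in one of its accounts reaches $\eta\bar y_e/(2\gamma_0+1)$. All the claims hold with $\gamma$ about a fixed power of $\gamma_0\log M$. □

We now set

$$R=\lceil M^{\varepsilon}\rceil,\qquad H=\lceil2/\varepsilon\rceil,\qquad\theta=\gamma^{-H-3},\qquad\eta=\theta/\gamma^2 .$$

Reported arcs are refreshed at once unless we say otherwise, so $y_e=(1\pm O(\eta))\bar y_e$. A flow $y$ is *centred*, with *witness* $x$, if $|y_es_e(x)-1|\le\theta$ for all $e$. A witness lies in $P$, so a centred flow has all entries at least $1/4$. Witnesses are used only in the analysis.

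**Lemma 3.3** *Let $y\ge1/16$ be a short flow. In amortized time $M^{o(1)}$ we can either certify that $y$ is centred or make a* centring step. *Such a step has volume at most $\eta$, preserves $\partial y$ and the bound $y\ge1/16$, and lowers every $\Phi_x$ by at least $\theta\eta/(4\gamma)$.*

**Proof:** Suppose first that $\bar y_e<1/8$ for some arc $e$. Complete $e$ to a directed cycle through the root, using at most two range arcs. This cycle has some length $l\ge8$ and gradient at most $4-l\le-l/2$. We use it for the step, and no flow decreases.

Otherwise apply operation 2. If it returns a certificate, shortest-path potentials give a point $x$ with $|s_e(x)-1/\bar y_e|\le\theta/(2\bar y_e)$ for all $e$. This point is a witness.

Given a closed walk, push a power of two along it so that the volume lies in $(\eta/2,\eta]$. Then $\Phi_x$ changes by at most $-\theta\eta/(2\gamma)+O(\eta^2)\le-\theta\eta/(4\gamma)$. □

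To *centre* a flow is to repeat such steps until it is certified. Suppose that some point $x^0$ has all slacks at least $M^{-O(1)}$. Each summand of $\Phi_{x^0}$ is then at least $y_es_e(x^0)/2-O(\log M)$. So centring a moderate flow terminates and keeps the flow moderate.

**Proposition 3.4** *Let $y^0$ be a short centred flow, and let $h$ be a linear function of at most $p$ variables with short coefficients. We can compute a short centred flow $y'$ such that $S_{y'}-S_{y^0}-h$ is constant and, for some $\Delta\ge-1$,*

$$\Phi_x(y')-\Phi_x(y^0)=h(x)-\min_Ph-\Delta\quad\text{for all }x .$$

*The amortized time is $M^{\varepsilon+o(1)}(p+\Delta+2)$.*

**Proof:** Write $h(x)=-\langle q,x\rangle$ for a demand $q$, which we may assume is non-zero. Put $\mathrm{opt}=\max_P\langle q,x\rangle$. We must add $q$ to $\partial y$, and then $\Delta=\mathrm{opt}-\Phi(y')+\Phi(y^0)$.

*The procedure.* The call $\mathrm{Send}(b,p')$ takes a demand $b$ with at most $p'$ non-zero entries. If $b=0$ it does nothing. Otherwise it repeats the following *stage* until the fractions $\sigma$ add up to 1.

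1. Compute $\Lambda$ for $b$. Let $\sigma\le1$ be the largest power of two with $\sigma\Lambda\le\eta p'/(2R)$, or the remaining fraction if that is smaller.
2. Push $\sigma b$ by operation 3, postponing all refreshes. Call a reported arc *overloaded* if its final value differs by more than $\eta\bar y_e$ from the value in its report. Reset each overloaded arc to the value in its report, and then refresh all reported arcs. Let $a$ be the net change in $y$.
3. Centre the flow.
4. Call $\mathrm{Send}(\sigma b-\partial a,\ p'/R)$.

With $y$ the flow at the start of the stage, we have

$$|a_e|=O(\eta)\,y_e,\qquad\|a\|_y\le2\sigma\Lambda. \tag{1}$$

At most $\sigma\Lambda/\eta\le p'/(2R)$ arcs are overloaded, and $\sigma b-\partial a$ is supported on their ends. So the recursive call is legitimate.

Choose $K=O(\log M)$ with $2^K\ge2\|q\|_1$. Split $[0,1]$ into the intervals $[0,2^{-K}]$ and $[2^{-i},2^{1-i}]$ for $1\le i\le K$. For each interval, from left to right, call Send with $p'=p+1$ on $q$ times the length of the interval. Since $p+1\le R^H$, stages are nested at most $H$ deep.

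*All numbers are short.* Each level of nesting multiplies the size of the demand by $M^{O(1)}$. So all demands are moderate, and so is $\partial y$. Let $x^0$ be a witness for $y^0$. Its slacks are at least $M^{-O(1)}$. Any centred flow $y$ with witness $x$ satisfies $S_y(x^0)=S_y(x)+\langle\partial y,x-x^0\rangle$, and hence is moderate. The flows met during centring are therefore moderate too. It follows that every $\sigma$ is short and positive, so the procedure terminates.

*Notation.* Write $B\preceq A$ if stage $B$ is $A$ or is nested inside $A$. Give each stage an interval as follows. The stages of a call divide the interval of that call in the proportions $\sigma$, from left to right. The call made by a stage inherits the interval of the stage. For a stage $A$ we use the following notation.

- $|A|$ is the length of its interval, and $\lambda_A$ is the left end.
- $y^A$ is the centred flow at its start, with witness $x^A$.
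- $a^A$ is its vector $a$, and $z_A=\sigma\Lambda$.
- $g_A=\mathrm{opt}-\langle q,x^A\rangle$, which is non-negative.
- $U_A=\max_{B\preceq A}\sum_e|y^A_e/y^B_e-y^B_e/y^A_e|$.

Let $C$ be $\eta$ times the number of centring steps, and put

$$Z=\sum_Az_A,\quad U=\sum_AU_A,\quad G=\sum_A|A|g_A,\quad W=Z+C,\quad E=\theta Z+\eta U .$$

Let $W_A$ be the part of $W$ incurred during $A$, including its nested stages.

By induction on the depth, the demand $\sigma b$ of stage $A$ is

$$|A|\Big(q-\sum_{B\succ A}\partial a^B/|B|\Big). \tag{2}$$

Call $A$ a *leaf* if its own call has demand zero. For a leaf, (2) gives $q=\sum_{B\succeq A}\partial a^B/|B|$. The intervals of the leaves partition $[0,1]$. Summing over the leaves to the left of $\lambda_A$ shows that, for every stage $A$,

$$\partial y^A=\partial y^0+\lambda_Aq+\sum_{B\succ A}\chi_{B,A}\,\partial a^B. \tag{3}$$

Here $\chi_{B,A}\in[0,1]$ is the fraction of the interval of $B$ that lies to the right of $\lambda_A$.

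For any $a,x,x'$ we have $\langle\partial a,x'-x\rangle=\sum_ea_e(s_e(x)-s_e(x'))$. Together with (1), this gives, for $B\preceq A$,

$$\|a^A\|_{y^B}=O(z_A+\eta U_A),\qquad\|a^B\|_{y^A}=O(z_B+\eta U_A), \tag{4}$$

$$|\langle\partial a^A,x^B-x^A\rangle|=O(\theta z_A+\eta U_A). \tag{5}$$

We now bound $Z$, $U$, $C$ and $G$ in terms of one another.

*The bound on $Z$.* By linear programming duality there is $y^*\ge0$ with $\partial y^*=q$ and $\langle\alpha,y^*\rangle=\mathrm{opt}$. Then $\sum_ey^*_es_e(x^A)=g_A$, so $\|y^*\|_{y^A}\le2g_A$. By (2), (4) and Lemma 3.2,

$$z_A=O(\gamma)\Big(|A|g_A+\sum_{B\succ A}\frac{|A|}{|B|}(z_B+\eta U_B)\Big).$$

Let $Z_i$ be the sum of $z_A$ over the stages at depth $i$. Then $Z_i=O(\gamma)(G+\eta U+Z_1+\dots+Z_{i-1})$, and so

$$Z=O(\gamma^H)(G+\eta U). \tag{6}$$

*The bound on $U$.* Let $B\preceq A$ and $\rho_e=y^A_e/y^B_e$. Then $\sum_e|\ln\rho_e|=O(W_A)$. Consider the identity

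$$\sum_e\big(s_e(x^B)-s_e(x^A)\big)\big(y^A_e-y^B_e\big)=\langle\partial y^B-\partial y^A,\ x^B-x^A\rangle .$$

A summand on the left equals $(1+\theta_1)(\rho_e-1)-(1+\theta_2)(1-1/\rho_e)$, where $|\theta_1|,|\theta_2|\le\theta$. Treating the cases $\rho_e\in[1/4,4]$ and $\rho_e\notin[1/4,4]$ separately, we see that it is at least $\frac14|\rho_e-1/\rho_e|-O(|\ln\rho_e|)$.

Expand the right side by (3). The term in $q$ is at most $|A|g_A$. For $A'\succ A$ the coefficient of $\partial a^{A'}$ has size at most $|A|/|A'|$, and for $B\prec A'\preceq A$ it has size at most 1. Also,

$$|\langle\partial a^{A'},x^B-x^A\rangle|\le2\|a^{A'}\|_{y^A}+2\|a^{A'}\|_{y^B}.$$

So (4) gives

$$U_A=O\Big(W_A+|A|g_A+\sum_{A'\succ A}\frac{|A|}{|A'|}(z_{A'}+\eta U_{A'})+\sum_{A'\preceq A}(z_{A'}+\eta U_{A'})\Big).$$

The depth is bounded, so summing over $A$ gives $U=O(W+G+\eta U)$. Hence

$$U=O(W+G). \tag{7}$$

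*The bound on $C$.* By (1), adding $a^B$ raises $\Phi$ by at most $\langle\partial a^B,x^B\rangle+O(\theta z_B)$. Fix a stage $A$, and put $\Sigma_A=\sum_{B\succ A}\chi_{B,A}\langle\partial a^B,x^A\rangle$. Every leaf $B'$ satisfies

$$\sum_{B\succeq B'}\frac{|B'|}{|B|}\langle\partial a^B,x^{B'}\rangle=|B'|\langle q,x^{B'}\rangle\le|B'|\,\mathrm{opt}.$$

Sum this over the leaves whose intervals lie in $[\lambda_A,1]$. Use (5) to replace $x^{B'}$ by $x^A$ when $B\succ A$, and by $x^B$ otherwise. We find that the sum of $\langle\partial a^B,x^B\rangle$, over $A$ and all stages that start after it, is at most $(1-\lambda_A)\mathrm{opt}-\Sigma_A+O(E)$. Therefore

$$\Phi(y')-\Phi(y^A)\le(1-\lambda_A)\,\mathrm{opt}-\Sigma_A+O(E). \tag{8}$$

This estimate ignores the decrease due to centring. Including that decrease, and taking $A$ to be the first stage, we get

$$\theta C/(4\gamma)\le\Delta+O(E). \tag{9}$$

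*The bound on $G$.* Now put $\rho_e=y^0_e/y^A_e$. Then

$$\Phi(y^A)-\Phi(y^0)=\langle\partial y^A-\partial y^0,x^A\rangle+\sum_e\big(y^A_es_e(x^A)(1-\rho_e)+\ln\rho_e\big).$$

Since $1-\rho\le-\ln\rho$, the last sum is at most $\theta\sum_e|\ln\rho_e|=O(\theta W)$. By (3), the inner product equals $\lambda_A(\mathrm{opt}-g_A)+\Sigma_A$. Adding (8) gives

$$\lambda_Ag_A\le\Delta+O(E+\theta W).$$

The stages within $[0,2^{-K}]$ contribute $O(1)$ to $G$, because $g_A\le2\|q\|_1$. The stages within $[2^{-i},2^{1-i}]$ have $\lambda_A\ge2^{-i}$ and total length at most $H2^{-i}$. With $X=\max(\Delta,0)+E+1$, we conclude that

$$G=O(K)(X+\theta W). \tag{10}$$

*Conclusion.* We have $\theta Z\le E$, so (9) gives $\theta W=O(\gamma X)$. Then (10) gives $G=O(\gamma^2X)$. Next, (7) gives $\eta U=O(X/\gamma)$, and (6) gives $\theta Z=O(X/\gamma)$. Thus $E=O(X/\gamma)$, and so $E=O((\max(\Delta,0)+1)/\gamma)$. By (9) this forces $\Delta\ge-1$. It also gives $W=M^{o(1)}(\Delta+2)$.

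Centring steps and refreshes take time $M^{o(1)}W$. The rest of a stage takes time $O(\gamma p')$. A stage that is not the last of its call has $z_A\ge\eta p'/(4R)$, so these stages take time $O(\gamma RZ/\eta)$ in all. The last stage of a call is charged to the stage that made the call, or to one of the $K+1$ outermost calls. This gives the stated time. □

## 4. Submodular Functions

We now show how submodular terms can supply the linear costs for Proposition 3.4. Our knowledge of the optimal tuples of a term is recorded in a *band*. This is a non-empty set

$$\mathcal L=\{z:\ z_j\ge\beta_{ij}(z_i)\text{ for all }i,j\},$$

given by non-decreasing functions $\beta_{ij}:[d]\to[d+1]$, where $i=j$ is allowed. A band is closed under $\wedge$ and $\vee$.

Let $F$ be a real-valued submodular function of at most $k$ arguments from $[d]$, and suppose that $F\ge0$ on $\mathcal L$. For $a,b\in[d]$ and $0<\lambda\le\infty$, put

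$$\kappa_{ij}(a,b)=\min\{F(z):z\in\mathcal L,\ z_i\ge a,\ z_j\le b\},\qquad\beta^\lambda_{ij}(a)=\min\{b:\kappa_{ij}(a,b)<\lambda\}.$$

Empty minima are read as $\infty$ and $d+1$ respectively. The function $\kappa_{ij}$ is non-decreasing in $a$ and non-increasing in $b$, so $\beta^\lambda_{ij}$ is non-decreasing. Taking the meet and join of two minimizers shows that

$$\kappa_{ij}(a,b)+\kappa_{ij}(a',b')\le\kappa_{ij}(a',b)+\kappa_{ij}(a,b')\qquad(a\le a',\ b\le b'). \tag{11}$$

Let $z\in\mathcal L$, and let $z^{ij}$ attain $\kappa_{ij}(z_i,z_j)$. Then $z=\bigvee_i\bigwedge_jz^{ij}$. Since $F\ge0$ on $\mathcal L$, its value at a meet or join is at most the sum of its values at the two arguments. Hence

$$\max_{i,j}\kappa_{ij}(z_i,z_j)\le F(z)\le\sum_{i,j}\kappa_{ij}(z_i,z_j)\qquad(z\in\mathcal L). \tag{12}$$

**Lemma 4.1** *Given $i,j,\lambda$, we can compute $\beta^\lambda_{ij}$, and the values $\kappa_{ij}(a,\beta^\lambda_{ij}(a))$ for which $\beta^\lambda_{ij}(a)\le d$, in time $T(k,d)$. Here $kd\le T(k,d)=(kd)^{O(1)}$, and $T(k,d)=O(d\log^{k+1}d)$ for each fixed $k$.*

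**Proof:** Each value of $\kappa_{ij}$ is the minimum of a submodular function over a ring family given by implications. The general bound therefore follows from Schrijver (2000).

For fixed $k$ we divide and conquer, as for Monge arrays (Aggarwal & Park, 1988). The penalty $\sum_{i,j}\max(\beta_{ij}(z_i)-z_j,0)$ is submodular and vanishes exactly on $\mathcal L$. To minimize $F$ over the part of $\mathcal L$ inside a box, we minimize the pair (penalty, $F$) in lexicographic order. This pair is submodular on the whole box.

Let the *size* of a box $[l,u]$ be $1+\|u-l\|_1$. Fix the first coordinate at its middle value, and find a minimizer $z$ of that slice by induction on $k$. If $z'$ has a smaller first coordinate, then $z\vee z'$ lies in the slice, so $z\wedge z'$ is at least as good as $z'$. The symmetric statement holds on the other side. It is therefore enough to recurse on $[l,z]$ and $[z,u]$ with the slice removed. Their sizes add up to at most the original size. So a box of size $s$ takes time $O(s\log^{k-1}d)$.

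Write $\beta=\beta^\lambda_{ij}$. A binary search finds the values $a$ with $\beta(a)\le d$. We handle a range of such values together with a box which, for each $a$ in the range, contains a minimizer for $\kappa_{ij}(a,\beta(a))$. For the middle value $a$, binary search within the box finds $\beta(a)$ and such a minimizer $z$.

Suppose that $a'<a$ has minimizer $z'$ in the box. Then $z\vee z'$ is feasible for $(a,\beta(a))$, so $z\wedge z'$ is also a minimizer for $a'$. Thus the lower half of the range needs only the part of the box below $z$. Likewise the upper half needs only the part above $z$. The boxes at each of the $O(\log d)$ levels have total size $O(kd)$, which gives the bound. □

Cohen et al. (2004) wrote each binary submodular function exactly as a sum of *generalized interval functions*. Such a function takes a constant value when $z_i\ge a$ and $z_j<b$, and is zero otherwise. For higher arities we use a short sum of this kind that is only approximate.

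**Lemma 4.2** *Let $k$ and $J$ be powers of two, suppose that $F<2^J$ on $\mathcal L$, and put $\delta=1/(4k^4J)$. With $O(k^2J)$ uses of Lemma 4.1 we can find a sum $g$ of at most $k^2dJ$ generalized interval functions such that*

$$\delta F-1\le g\le F\quad\text{on }\mathcal L .$$

*Their weights are powers of two between $1/(k^2J)$ and $2^J$.*

**Proof:** Fix $i,j$ and $\lambda\in\{1,2,4,\dots,2^{J-1}\}$, and drop the subscripts $i,j$. Put $b_0=1$. For as long as possible, let $a_{l+1}$ be the least $a$ with $\beta^{2\lambda}(a)>b_l$, and put $b_{l+1}=\beta^\lambda(a_{l+1})$. Both sequences are strictly increasing, because $\beta^{2\lambda}\le\beta^\lambda$. Let $g^\lambda_{ij}(z)$ be $\lambda$ times the number of $l\ge1$ with $z_i\ge a_l$ and $z_j<b_l$.

Let $z\in\mathcal L$. The indices counted form an interval, and the first of them satisfies $\kappa(a_l,z_j)\ge\lambda$. Suppose that both $l$ and $l+1$ are counted. We have $\kappa(a_{l+1},b_l)\ge2\lambda$ and $\kappa(a_l,b_l)<\lambda$, so (11) gives $\kappa(a_{l+1},z_j)\ge\kappa(a_l,z_j)+\lambda$. It follows that $g^\lambda_{ij}(z)\le\kappa(z_i,z_j)\le F(z)$.

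Conversely, suppose that $\kappa(z_i,z_j)\ge2\lambda$. Then $\beta^{2\lambda}(z_i)>z_j\ge1$, so $a_1\le z_i$. The last $l$ with $a_l\le z_i$ has $b_l\ge\beta^{2\lambda}(z_i)>z_j$. Hence $g^\lambda_{ij}(z)\ge\lambda$.

Put $g=(k^2J)^{-1}\sum_{i,j,\lambda}g^\lambda_{ij}$, so that $g\le F$. By (12), some $\kappa_{ij}(z_i,z_j)$ is at least $F(z)/k^2$. If this value is below 2, then $\delta F(z)\le1$. Otherwise it lies in $[2\lambda,4\lambda)$ for one of our values of $\lambda$, and then $g(z)\ge\delta F(z)$. □

The next lemma measures how far a term is from being separable on its band. The function $w$ is the greedy vector of Edmonds (1970).

**Lemma 4.3** *Let $\phi$ be a real-valued submodular function of at most $k$ arguments, and let $\mathcal L$ be a band. In the time of $O(k^2)$ uses of Lemma 4.1 we can find a separable $w$ and a number $\nu$ with the following properties.*

1. *$0\le\phi-w\le\nu$ on $\mathcal L$.*
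2. *Suppose that $t\ge0$, that $r$ is separable, and that $0\le t(\phi-w)+r\le Q$ on $\mathcal L$. Then $|r|\le kdQ$ on $\mathcal L$, and $t\nu\le2k^3dQ$.*

**Proof:** The band is described by $O(k^2d)$ implications between the $\xi_{i,a}$. Sorting their strong components topologically gives a maximal chain $z^0<\dots<z^s$ in $\mathcal L$, with $s<kd$. Define $w$ to agree with $\phi$ on this chain, by assigning each increment to one of the $\xi_{i,a}$ that change at that step. Put $\psi=\phi-w$.

Let $z\in\mathcal L$. By maximality of the chain, $(z\wedge z^l)\vee z^{l-1}$ is either $z^{l-1}$ or $z^l$. Submodularity then gives $\psi(z\wedge z^l)\ge\psi(z\wedge z^{l-1})$. Hence $\psi(z)\ge\psi(z^0)=0$.

Form the functions $\kappa_{ij}$ for $\psi$, and let $\nu$ be the sum of their largest finite values. These values are found by Lemma 4.1 with $\lambda=\infty$. By (12), $\max_{\mathcal L}\psi\le\nu\le k^2\max_{\mathcal L}\psi$. This proves part 1.

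In part 2 we have $0\le r\le Q$ on the chain. Since $r$ is separable, $r(z\wedge z^l)-r(z\wedge z^{l-1})$ is either $0$ or $r(z^l)-r(z^{l-1})$. So $|r(z)|\le kdQ$, and therefore $t\psi\le2kdQ$ on $\mathcal L$. □

We can now describe the algorithm for a threshold problem. Let $k$ be the least power of two that bounds all the arities. Put

$$M=k^8\Big(|V|+|I|+\sum_cd_c^3\Big),$$

increased to a sufficiently large constant if necessary. Let $Y=M^2$, let $J$ be the least power of two with $2^J>M^3$, and let $\delta=1/(4k^4J)$.

The algorithm maintains a scale $t\ge0$, and an implication network with a flow $y$. For each term it maintains a band $\mathcal L_c$, the corresponding $w_c$ and $\nu_c$ from Lemma 4.3, and a separable function $r_c$. The *residual* of the term is

$$F_c=t(\phi_c-w_c)+r_c .$$

The algorithm will identify some variables with one another, and fix others at 0 or 1. We write $\ell=\sum_cw_c$, and $\ell_v$ for the coefficient in $\ell$ of a surviving variable $v$. An assignment to $V$ is *feasible* if it respects these substitutions and all the arcs.

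To *settle* the network, repeat the following until the flow is certified as centred. If some arc has $\bar y_e>Y$, *contract* it: substitute the equation $s_e(x)=0$, and delete the resulting loops. Otherwise apply Lemma 3.3.

Initially $t=0$, each $r_c$ is zero, and each band contains all tuples. The network has the variables $V$, with range $[0,1]$, and the arcs $I$. We put flow 1 on every arc and settle. Then we repeat the following *round*.

1. Let $\mu$ be the largest of the numbers $\nu_c$ and $|\ell_v|$. If $\mu=0$, stop. If $t\mu<1/M$, raise $t$ to $1/(M\mu)$. Call a term *active* if $t\nu_c\ge1/M$, and call a variable *active* if $t|\ell_v|\ge1/M$.

2. For each active term, apply Lemma 4.2 to $F_c$ to obtain $g_c$. Each summand of $g_c$ has the form $\omega(\max(\xi,\xi')-\xi')$, where $\xi=\xi_{i,a}$ and $\xi'=\xi_{j,b}$. Give the summand an *auxiliary variable* $u$. Add the arcs $\xi\le u$, $\xi'\le u$, $0\le u$ and $u\le2$, with flows $1,1,1,3$. Let $\hat g_c$ be the sum of the linear expressions $\omega(u-\xi')$. When all active terms have been treated, centre the flow.

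3. Put
$$h_0=\delta t\,\ell+\sum_{c\text{ active}}(\hat g_c-\delta r_c).$$
Obtain $h$ from $h_0$ by omitting the constant term and the contributions $\delta t\ell_v$ of inactive variables, and then rounding the coefficients of non-auxiliary variables to integers. Apply Proposition 3.4 to $h$.

4. For each active term, let $\sigma_c$ be the sum of $y_es_e$ over its auxiliary arcs, with each $u$ replaced by $\max(\xi,\xi')$. Regard $\sigma_c$ as a function of the tuple $z$. Replace $r_c$ by $(1+\delta)r_c+\sigma_c-g_c$. Delete the auxiliary variables and arcs, and replace $t$ by $(1+\delta)t$.

5. For each active term, compute the functions $\beta^Y_{ij}$ of the new $F_c$, and use them as the new description of $\mathcal L_c$. Add all the arcs $\xi_{i,a}\le\xi_{j,\beta^Y_{ij}(a)}$, with flow 1. If the description has changed, recompute $w_c$ and $\nu_c$, and adjust $r_c$ so that $F_c$ is unchanged.

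6. Settle the network.

We record three properties of these steps.

First, $r_c$ stays separable. The coefficient of an auxiliary variable $u$ in $S_y$ is 0 after step 2, and hence exactly $\omega$ after step 3. So the maxima cancel in $\sigma_c-g_c$.

Second, $F_c\ge0$ on $\mathcal L_c$ at all times. Step 4 changes the residual of an active term to $(1+\delta)F_c-g_c+\sigma_c$, and we have $g_c\le F_c$ and $\sigma_c\ge0$. Every other change adds a non-negative multiple of $\phi_c-w_c$.

Third, the functions describing $\mathcal L_c$ can only increase, so they change at most $k^2d_c^2$ times. After step 5 we have $F_c<k^2Y$ on $\mathcal L_c$, by (12). Before the term is next active, $F_c$ grows by at most $2/M$. Hence $F_c\le M^3$ on $\mathcal L_c$ after every step 1, as Lemma 4.2 requires.

The *size* of a round is the number of active variables plus $\sum_{c\text{ active}}k^2d_cJ$. It is at least 1.

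**Lemma 4.4** *Every minimizer of $f$ remains feasible throughout. The rounds have total size $O(M\log^3M)$. The numbers $\Delta$ arising in step 3 have sum at most $O(M\log^4M)$, and there are at most $M^{1+o(1)}$ centring steps outside step 3.*

**Proof:** Fix any minimizer $x^*$. Extend assignments to the auxiliary variables by $u=\max(\xi,\xi')$, and put

$$\Theta(x)=S_y(x)+\sum_cF_c(x),\qquad\Psi=\Theta(x^*)-\sum_e\ln y_e .$$

The *variation* of a function is its maximum minus its minimum over the feasible assignments. Initially $\Psi$ and the variation of $\Theta-tf$ are both $O(M)$. We argue by induction on the rounds.

*The effect of one round.* Let the round have size $p$. Step 1 increases $\Psi$, and the variation of $\Theta-tf$, by at most 1. The $O(p)$ new arcs increase each of them by $O(p)$. Centring steps and the deletion of loops change $S_y$ only by a constant.

Step 3 adds $h$ and a constant to $S_y$. Step 4 moves the functions $\sigma_c$ from $S_y$ to the residuals. With $t$ denoting the scale before step 4, that step also adds to $\sum_cF_c$ the function

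$$\sum_{c\text{ active}}(\delta F_c-g_c)+\sum_{c\text{ inactive}}\delta t(\phi_c-w_c)=\delta tf-h_0 .$$

The function $h-h_0$ varies by $O(p)$ on $P$. So the round adds $O(p)$ to the variation of $\Theta-tf$.

Consider an extreme point of $P$ during step 3. It is integral, so it gives a feasible assignment, and each term has its tuple in $\mathcal L_c$. At this point $\hat g_c\ge g_c\ge\delta F_c-1$ for each active term, and $t(\phi_c-w_c)\le1/M$ for each inactive term. Hence $h_0\ge\delta tf-O(p)$ at this point. It follows that

$$\min_Ph_0\ge\delta tf(x^*)-O(p).$$

Deleting a loop or an auxiliary arc costs $O(\log M)$, through the loss of its term $-\ln y_e$. By Proposition 3.4, steps 3 and 4 therefore change $\Psi$ by at most

$$\big(h(x^*)-\min_Ph-\Delta\big)+\big(\delta tf(x^*)-h_0(x^*)\big)+O(p\log M)\ \le\ O(p\log M)-\Delta. \tag{13}$$

*The scaled numbers are moderate.* Consider the state after step 1, and assume that the earlier rounds have total size $O(M\log^3M)$. Lemma 4.3 with $Q=M^3$ gives $t\nu_c\le2M^4$, and $|r_c|\le M^4$ on $\mathcal L_c$. The network has been settled, so $y\le2Y$, and $\Theta$ has variation at most $M^5$. Since

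$$t\ell=\Theta-(\Theta-tf)-\sum_ct(\phi_c-w_c),$$

the variation of $t\ell$ is at most $M^6$.

The feasible assignments are the extreme points of $P$. A witness for $y$ has all slacks at least $1/(2Y)$, so any one of its coordinates can be moved by $1/(2Y)$ within $P$. Each coefficient of an affine function is therefore at most $2Y$ times its variation. Thus

$$t\nu_c\le M^9,\qquad t|\ell_v|\le M^9, \tag{14}$$

and $h$ has short coefficients. In particular, each rounding in step 3 takes $O(\log M)$ comparisons. Extending the witness by $u=3/2$ gives a point with all slacks at least $1/(2Y)$ in step 2. So that centring terminates with a short flow, and Proposition 3.4 applies.

*The total size.* The scale grows by a factor of at least $1+\delta$ in each round. By (14), while $\nu_c$ or $\ell_v$ keeps one value, the term or variable is active in $O(k^4\log^2M)$ rounds. So term $c$ is active in $O(k^6d_c^2\log^2M)$ rounds altogether. The coefficients $\ell_v$ change only on contraction, or when some $w_c$ is recomputed. This makes $O(|V|+\sum_ck^3d_c^3)$ changes. Hence the rounds up to and including the current one have total size $O(M\log^3M)$, with an absolute constant.

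*The minimizer survives.* By the last paragraph, $O(M\log^3M)$ arcs have been created. By (13) and $\Delta\ge-1$, we have $\Psi\le O(M\log^4M)$ throughout steps 5 and 6, and also during the initial settling. The flows are moderate, so

$$\Theta(x^*)=O(M\log^4M)<Y/2 .$$

All the summands of $\Theta(x^*)$ are non-negative. Hence $F_c(x^*)<Y$, and the tuple of $x^*$ lies in the new band in step 5. Likewise a contracted arc has $y_e>Y/2$, so the integer $s_e(x^*)$ is zero. This completes the induction.

Finally, $\Psi\ge-O(M\log^4M)$ throughout, and each centring step lowers $\Psi$ by at least $\theta\eta/(4\gamma)$. Together with (13), this bounds the sum of the numbers $\Delta$ and the number of centring steps outside step 3. □

**Proposition 4.5** *For each fixed $\varepsilon>0$, a threshold problem can be solved by a deterministic strongly polynomial algorithm in time*

$$M^{1+\varepsilon+o(1)}+O\Big(k^8\log^3M\sum_cd_c^2\,T(k_c,d_c)\Big).$$

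*When the algorithm stops, the feasible assignments are exactly the minimizers.*

**Proof:** The algorithm stops, by Lemma 4.4. At that point every $\nu_c$ and every $\ell_v$ is zero, so $f$ is constant on the feasible assignments. These include all the minimizers, so they are exactly the minimizers. A witness has positive slacks, so no arc $1\le x_v$ remains. Setting all surviving variables to 0 is therefore feasible.

By Proposition 3.4 and Lemma 4.4, all the work on flows takes time $M^{1+\varepsilon+o(1)}$. When two variables are identified, we move the arcs of the one that represents fewer original variables. When a variable is fixed, we move its arcs to the root. Each arc is thus moved $O(\log M)$ times. Priority queues find the active terms and variables, and the arcs with extreme reference values. Term $c$ is active in $O(k^6d_c^2\log^2M)$ rounds, and each of these uses Lemma 4.1 $O(k^2J)$ times. This gives the time bound.

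It remains to bound the lengths of the numbers on rational input. Flows are short. The numbers $\nu_c$, and the coefficients of $w_c$ and $\ell$, are integer combinations of input values with moderate coefficients. Each non-zero value of $t$ has the form $(1+\delta)^j/(M\mu)$, where $j$ is moderate and $\mu$ is such a combination. The coefficients of $r_c$ are sums of polynomially many products, each of a bounded number of these quantities and powers of $1+\delta$. So all lengths are polynomial. □

Our main result follows.

**Theorem 4.6** *For each fixed $\varepsilon>0$, submodular instances over a finite totally ordered domain can be solved by a deterministic strongly polynomial algorithm in the following times.*

1. *$O(N^{1+\varepsilon})$, if the constraints are given by tables. The arities are arbitrary, and the costs are arbitrary elements of $[0,\infty]$.*
2. *$O((md^3)^{1+\varepsilon})$, if the constraints are finite-valued, are given by evaluation oracles, and have arity bounded by a constant.*
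3. *$m^{1+\varepsilon}(kd)^{O(1)}$, if the constraints are finite-valued, are given by evaluation oracles, and have arity at most $k$.*

*In each case the algorithm also returns a set of implications, between statements "$z_v\ge a$" and the constants true and false, that is satisfied by exactly the solutions.*

**Proof:** Parts 2 and 3 follow from Lemma 4.1 and Proposition 4.5, applied with a smaller $\varepsilon$.

For part 1 we may assume that the costs are finite, by Lemma 2.3. A binary constraint can be written as

$$\phi(z_1,z_2)=\phi(z_1,1)+\phi(1,z_2)-\phi(1,1)+\sum_{a,b\ge2}\pi_{ab}\,\xi_{1,a}\,\xi_{2,b},$$

where $\pi_{ab}=\phi(a,b)-\phi(a-1,b)-\phi(a,b-1)+\phi(a-1,b-1)\le0$. A unary function is affine in the threshold variables. So the unary and binary constraints become $O(N)$ submodular terms with $d_c=2$ and $k_c\le2$.

Every other constraint is kept as a single term, and for it $d^3\le d^{k_c}$. All arities are at most $\log_2N$. Hence $M\le N\log^{O(1)}N$.

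Let $c_0$ be a constant such that $T(k,d)\le(kd)^{c_0}$. If $3\le k_c\le c_0+2$, then $d^2T(k_c,d)\le d^3\log^{O(1)}N$. If $k_c>c_0+2$, then $d^2T(k_c,d)\le k_c^{c_0}d^{k_c}$. The second term in Proposition 4.5 is therefore at most $N\log^{O(1)}N$, and part 1 follows. □

## 5. Applications

**Example 5.1** Take unary and binary submodular constraints, with a bounded number on each variable and on each pair of variables. These include the crisp arithmetic constraints and the costs $|x-y|^r$, $r\ge1$, considered by Cohen et al. (2004). Here $N=O(n^2d^2)$, so the time is $O((nd)^{2+\varepsilon})$. With only $O(n)$ constraints it is $O((nd^2)^{1+\varepsilon})$. For $d=2$ this includes the minimum cut problem with real capacities. □

**Example 5.2** Define $\phi$ on $\{0,1\}^4$ to be 0 at $0000$ and $1111$, to be 2 at $1100$, and to be 1 elsewhere. This function is submodular, but it cannot be expressed by binary submodular functions, even with extra variables (Živný et al., 2009). A sum of $m$ copies of $\phi$ and unary costs, with arbitrary non-negative real weights, can be minimized in time $O(m^{1+\varepsilon})$. The same bound holds for any sum of $m$ real-valued submodular set functions on supports of bounded size. For such minimization problems, the assumption of polynomially bounded values made by Axiotis et al. (2021) is therefore not needed for almost-linear time. □

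**Example 5.3** The group costs in Example 1.1 are submodular. To see this, suppose that the entries of $z$ and $z'$ span the intervals $[l,u]$ and $[l',u']$. Then the entries of $z\wedge z'$ lie in $[l\wedge l',u\wedge u']$, and those of $z\vee z'$ lie in $[l\vee l',u\vee u']$. The claim follows because $(u-l)^2$ is submodular. With $m$ groups of bounded size, all optimal schedules can be described in time $O(((m+n)d^3)^{1+\varepsilon})$, whatever the weights. □

## 6. Conclusion

We have shown that the whole class of submodular soft constraints over a finite totally ordered domain can be solved in a number of operations that is almost linear in the size of the tables and independent of the costs. Since this class is maximal (Cohen et al., 2006), no larger language has a polynomial algorithm unless P = NP.

The result is asymptotic. It counts operations on real numbers at unit cost, and the data structures it uses have large overheads. In the oracle setting we do not know whether the factor $d^3$ can be lowered to $d$ while keeping the bound independent of the costs.
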